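# Worst-case performance of rolling horizon overhaul planning for rotables

Claude

*Autonomous unpublished manuscript*

**Abstract** Aggregate overhaul plans are used in a rolling horizon: whenever news arrives, every decision that has not yet been executed is optimized again. We determine how much this practice can lose. We take the continuous relaxation of the rotable supply chain of Arts and Flapper, let new rotable types be announced over time, and compare with a planner who knows all types in advance. If a workload $w$ costs $w^\alpha$ per period, for fixed $\alpha>1$, the worst-case cost ratio over $T$ periods is $\Theta((\log T)^{2(\alpha-1)})$. The upper bound holds for all convex planning models with nonnegative linear workloads and direct costs in which types interact only through this workload cost. If labor cost is a wage bill with unrestricted hiring and no lay-offs, the worst-case ratio with $m$ announcements lies between $m-1$ and $m$, and it grows polynomially in $T$. The lower bounds use long lead times and period-dependent overhaul costs, and hold however ties are broken. Adding the rule that booked hours are never released reduces the first ratio to $\alpha^\alpha$, which no policy can improve. A variant reduces the second ratio to $O(\log^2T)$.

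**Keywords** Maintenance · Aggregate planning · Rolling horizon · Competitive analysis · Workload smoothing · Rademacher–Menshov inequality

## 1 Introduction

Trains and aircraft contain modules, called rotables, that must be exchanged and overhauled within a maximum inter-overhaul time (MIOT). Many rotable types share one workshop, and a planner times their overhauls so that the workload is smooth. Arts and Flapper (2015) model this task over the whole life cycle of the assets. Since the fleet changes during those decades, they recommend a rolling horizon: solve the model with the current information, execute the first decisions, and solve again when more is known. Their support for this recommendation consists of simulation studies of other planning models.

This paper asks what the recommendation guarantees. We consider circumstances that favor it. Quantities are continuous, the horizon is never truncated, and each model is solved exactly. The data of a rotable type never change once they are known, so the only news is the announcement of further types.

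For ordinary jobs with deadlines and a workload cost $w^\alpha$, reoptimization costs at most a constant times the hindsight optimum (Bansal et al. 2007). One might expect the same for rotables. We show that this is false, and we find the exact order of the loss.

The loss comes from peaks that are planned but never happen. Suppose that a large overhaul campaign is about to start when a small job is announced. The job can be squeezed in now, or spread thinly over later periods in which the campaign is planned to peak. The planner squeezes it in now and postpones the campaign slightly to make room. Then the next small job is announced, and the same thing happens. The peak moves ahead of the planner, and the periods that were avoided turn out to be empty.

An optimal plan cannot move a very sharp peak at little cost, because it would rather flatten it. The sharpest peak that can move is governed by the Rademacher–Menshov inequality for orthogonal series. This gives matching upper and lower bounds, of order $\log^2T$ for quadratic costs. For a wage bill with unrestricted hiring and no lay-offs, the loss is polynomial in $T$. Our worst-case instances have long lead times and period-dependent overhaul costs, and the lower bounds are asymptotic.

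Section 2 discusses related work, and Sect. 3 gives the model and the results. Upper bounds are proved in Sect. 4 and worst-case instances are constructed in Sect. 5. Section 6 concludes.

## 2 Literature review and contribution

### 2.1 Overhaul planning and rolling horizons

Arts and Flapper (2015) prove that their integer model is strongly $\mathcal{NP}$-hard and find numerically that its relaxation is accurate. Later models for planning maintenance under workshop constraints include Erkoc and Ertogral (2016), Obradović (2023) and Vescovi et al. (2026). Quadratic costs in aggregate planning go back to Holt et al. (1955).

Much of the theory of rolling horizons concerns the error from truncating the horizon; see Chand et al. (2002). Lin et al. (2012) give worst-case results for a limited prediction window with switching costs. Our planner sees the entire future of every known type, so the loss has a different source.

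### 2.2 Online workload smoothing

Yao et al. (1995) introduced reoptimization for preemptive jobs with release times, deadlines and cost $w^\alpha$, under the name Optimal Available. Bansal et al. (2007) proved that its ratio is $\alpha^\alpha$, and Albers et al. (2015) extended this to several processors. These are the closest earlier results. Their proofs use the special structure of optimal deadline schedules.

A second stream assigns each job irrevocably on arrival. For power costs, greedy assignment has a constant ratio (Awerbuch et al. 1995; Caragiannis 2008), at most $\alpha^\alpha$ when jobs are divisible (Gupta et al. 2012). For the peak load on unrelated machines, greedy assignment has a linear ratio, while a logarithmic ratio is attainable (Aspnes et al. 1997). These analyses use loads that only increase. Under reoptimization, planned loads can fall again.

### 2.3 Contribution

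(a) We bound the loss of rolling horizon planning under power costs without using any scheduling structure. To our knowledge, no such bound was available.

(b) We show that rotables attain this bound up to a constant factor, for every $\alpha>1$. Thus the constant guarantee for deadline jobs does not extend to rotables. Together, (a) and (b) are our main result.

(c) For a wage bill without lay-offs, we determine the worst case to within an additive one.

(d) We show that one extra constraint restores the best possible ratio for power costs, while still allowing every unexecuted overhaul to be replanned. This part adapts known load balancing arguments. It shows that the loss in (b) is due to the policy rather than to the lack of information.

## 3 Model

### 3.1 Supply chain dynamics and overhaul deadlines

The periods are $1,\dots,T$. Type $i$ is in the field during $a_i,\dots,p_i$. It has MIOT $q_i\ge1$, overhaul lead time $L_i\ge0$, turn-around stock $S_i\ge0$ and work content $r_i>0$. Of its initially installed rotables, $D_i(t)$ are due by period $t$.

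A *plan* for type $i$ consists of real replacement quantities $x_{i,t}\ge0$ and overhaul releases $n_{i,t}\ge0$ for $a_i\le t\le p_i$. Their cumulative sums $X_i(t)$ and $N_i(t)$ are zero for $t<a_i$. For $a_i\le t\le p_i$ they must satisfy

$$N_i(t)\le X_i(t)\le S_i+N_i(t-L_i),\qquad X_i(t)\ge D_i(t)+X_i(t-q_i).\tag{1}$$

These are the availability and deadline constraints of Arts and Flapper (2015) in cumulative form.

A *one-off job* of size $h$ is a type with $r_i=1$, $L_i=S_i=0$ and $q_i>p_i-a_i$, whose $h$ rotables are all due in period $p_i$. It simply requires $h$ units of work during $a_i,\dots,p_i$.

### 3.2 Cost factors

The workload is $w_t=\sum_ir_in_{i,t}$. The *direct cost* is $\ell=\sum_{i,t}(c^m_{i,t}n_{i,t}+c^r_{i,t}x_{i,t})$, with nonnegative coefficients. The total cost is $\Phi(w)+\ell$, where the labor cost $\Phi$ is one of

$$\Phi_\alpha(w)=\sum_tw_t^\alpha\quad(\alpha>1),\qquad \Phi_{\rm wage}(w)=\sum_t\max_{s\le t}w_s .$$

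The second is the wage bill of Arts and Flapper with unit wages, one period per aggregated period, a free initial workforce, unrestricted hiring and no lay-offs.

### 3.3 Announcements and policies

Type $i$ is announced, with all its data, at the start of a period $e_i\le a_i$. Let $t_1<\dots<t_m$ be the distinct announcement periods. The types announced in $t_j$ form *batch* $j$. Let $\bar m\le m\le T$ be the largest number of announcement periods in any interval $[e_i,p_i]$. Let $OPT$ be the minimum total cost when all types are known in advance.

Let $\mathcal F_j$ be the set of plans for batches $1,\dots,j$ that agree with the decisions executed before $t_j$.

- The *rolling horizon policy* chooses a plan of minimum total cost in $\mathcal F_j$ and follows it until the next announcement. Ties may be broken in any way.
- The *booking policy* also maintains booked hours $W^j\in\mathbb R^T$, with $W^0=0$. It chooses a plan in $\mathcal F_j$ and a vector $W^j$ to minimize $\Phi_\alpha(W^j)+\ell$, subject to $W^j\ge w$ and $W^j\ge W^{j-1}$.

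### 3.4 Main results

Write $\kappa=\min\{1,\alpha-1\}$.

**Theorem 1** *Let the labor cost be $\Phi_\alpha$, with $\alpha>1$ fixed.*

*(a) The rolling horizon policy costs at most*

$$\alpha^\alpha\Big(\frac{2(1+\log_2\bar m)^2}{\kappa}\Big)^{\alpha-1}OPT.$$

*(b) There is $c_\alpha>0$ such that, for every sufficiently large $T$, some instance with horizon $T$ makes every execution of the rolling horizon policy cost at least $c_\alpha(\log T)^{2(\alpha-1)}OPT$. In this instance, all types announced after period 1 are one-off jobs.*

**Theorem 2** *Let the labor cost be $\Phi_{\rm wage}$. The rolling horizon policy costs at most $m\cdot OPT$. For every $m$, there is an instance with $m$ announcement periods and $T=O(m^{10})$ on which every execution costs at least $(m-1)OPT$.*

**Theorem 3** *For $\Phi_\alpha$, the booking policy costs at most $\alpha^\alpha OPT$. No policy, even a randomized one, guarantees a smaller constant on all instances. For $\Phi_{\rm wage}$, a variant of the booking policy costs at most $e(2+\ln T)^2OPT$.*

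### 3.5 Model remarks

The upper bounds do not use the form of (1). They use only three properties:

- Each type has its own convex set of plans, with no decisions before its announcement.
- Its workloads and direct cost are nonnegative linear functions of its plan, and it has no workload outside $[e_i,p_i]$.
- The minima in Sect. 3.3 are attained.

They therefore also cover stock purchases, initial pipelines, and production planning models with these properties.

## 4 Performance guarantees

Write $f(x)=x^\alpha$ and $B(y,x)=f(y)-f(x)-f'(x)(y-x)$. Fix a hindsight optimal plan. Let $o^j$ and $\ell^*_j$ be the workload and direct cost of batch $j$ in that plan, and let $o$ and $\ell^*$ be their sums over $j$.

### 4.1 Two inequalities

The first is a known refinement of Young's inequality (Kittaneh and Manasrah 2010, 2011).

**Lemma 1** *For $x,y\ge0$,*

$$\kappa\,(y^{\alpha/2}-x^{\alpha/2})^2\le B(y,x)\le\max\{1,\alpha-1\}\,(y^{\alpha/2}-x^{\alpha/2})^2.$$

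*Proof* Put $a=y^\alpha$, $b=x^\alpha$ and $\lambda=1/\alpha$. Then $B/\alpha=\lambda a+(1-\lambda)b-a^\lambda b^{1-\lambda}$. We must place this between $\min\{\lambda,1-\lambda\}$ and $\max\{\lambda,1-\lambda\}$ times $(\sqrt a-\sqrt b)^2$. By symmetry, assume $\lambda\le1/2$. The two claims become

$$2\lambda\sqrt{ab}+(1-2\lambda)b\ge a^\lambda b^{1-\lambda},\qquad (1-2\lambda)a+a^\lambda b^{1-\lambda}\ge2(1-\lambda)\sqrt{ab}.$$

Both follow from the weighted arithmetic–geometric mean inequality. □

**Lemma 2** *Let $\Gamma\ge1$ and $M_t\ge0$. If $V\le\sum_tf'(M_t)o_t+\ell^*$ and $\sum_tM_t^\alpha\le\Gamma V$, then $V\le\alpha^\alpha\Gamma^{\alpha-1}(\Phi_\alpha(o)+\ell^*)$.*

*Proof* Young's inequality gives $f'(M_t)o_t\le(1-1/\alpha)M_t^\alpha/\Gamma+(\alpha\Gamma)^{\alpha-1}o_t^\alpha$. Summing over $t$ yields $V/\alpha\le(\alpha\Gamma)^{\alpha-1}\Phi_\alpha(o)+\ell^*$. □

### 4.2 The rolling horizon policy

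*Proof of Theorem 1(a)* Let $w^j$, $\ell_j$ and $V_j$ be the workload, direct cost and total cost of the $j$th plan, including its executed part. All three are zero for $j=0$. The policy pays $V=V_m$.

Since $\mathcal F_j$ is convex, every plan in it, with workload $w$ and direct cost $\ell$, satisfies

$$\langle f'(w^j),w-w^j\rangle+\ell-\ell_j\ge0.\tag{2}$$

We apply (2) to two plans.

First, plan $j-1$ together with the hindsight plan of batch $j$ lies in $\mathcal F_j$. Convexity of $f$ and (2) give

$$V_j-V_{j-1}\le\langle f'(w^j),w^j-w^{j-1}\rangle+\ell_j-\ell_{j-1}\le\langle f'(w^j),o^j\rangle+\ell_j^*.\tag{3}$$

Let $M_t=\max\{w^j_t:t_j\le t\}$, with $M_t=0$ if $t<t_1$. This is the largest workload ever planned for period $t$. Since $o^j_t=0$ for $t<t_j$, summing (3) gives $V\le\sum_tf'(M_t)o_t+\ell^*$.

Second, for $k>j$, the restriction of plan $k$ to the first $j$ batches lies in $\mathcal F_j$. The other batches add nonnegative workload and direct cost, so (2) also holds with $(w,\ell)=(w^k,\ell_k)$. Hence $V_k-V_j\ge\sum_tB(w^k_t,w^j_t)$, which is also true for $j=0$. With $u^j_t=(w^j_t)^{\alpha/2}$, Lemma 1 gives

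$$\|u^k-u^j\|_2^2\le(V_k-V_j)/\kappa\qquad(0\le j<k\le m).\tag{4}$$

We now use the dyadic argument of Rademacher (1922) and Menshov (1923). Let $d=1+\lfloor\log_2\bar m\rfloor$. Let $\mathcal D$ consist of the intervals $(s2^l,(s+1)2^l]\subseteq(0,m]$ with integer $s$ and $0\le l<d$.

Fix $t$ with $M_t>0$, and let $j_0+1$ be the first batch containing a type with $t\in[e_i,p_i]$. Then $u^{j_0}_t=0$, and $M_t$ is attained at some $j_1$ with $j_0<j_1\le j_0+\bar m$. The interval $(j_0,j_1]$ is a disjoint union of members of $\mathcal D$, at most two of each length. By the Cauchy–Schwarz inequality,

$$M_t^\alpha\le2d\sum_{(j,k]\in\mathcal D}(u^k_t-u^j_t)^2.$$

Sum over $t$ and apply (4). Intervals of one length are disjoint, so they contribute at most $V/\kappa$. Thus $\sum_tM_t^\alpha\le2d^2V/\kappa$, and Lemma 2 completes the proof. □

For the wage bill, use the first of these two plans. Since $\Phi_{\rm wage}$ is subadditive and monotone,

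$$V_j\le V_{j-1}+\Phi_{\rm wage}(o^j)+\ell^*_j\le V_{j-1}+OPT.$$

This proves the upper bound in Theorem 2.

### 4.3 The booking policy

*Proof of the upper bounds in Theorem 3* Now let $V_j=\Phi_\alpha(W^j)+\ell_j$. The true cost is at most $V_m$. At announcement $j$ it is feasible to keep the old plan, add the hindsight plan of batch $j$, and book $W^{j-1}+o^j$. Therefore (3) holds with $W$ in place of $w$. Since $W^j\le W^m$, Lemma 2 applies with $M=W^m$ and $\Gamma=1$.

For the wage bill, define $v_0=\ell$ and $v_t=(T-t+1)w_t$ for $t\ge1$. Then

$$\|v\|_\infty\le\Phi_{\rm wage}(w)+\ell\le(2+\ln T)\|v\|_\infty.$$

Run the booking policy with $v$ as the workload vector, no separate direct cost, and $\alpha=2+\ln T$. The preceding argument applies to any comparison plan. Thus, if $v^*$ belongs to the hindsight optimum for the wage bill,

$$\|v\|_\infty\le\|W^m\|_\alpha\le\alpha\|v^*\|_\alpha\le\alpha(T+1)^{1/\alpha}\|v^*\|_\infty\le e\alpha\,OPT.\qquad\square$$

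The lower bound in Theorem 3 is proved in Appendix B.

## 5 Worst-case instances

### 5.1 Ladders

A rotable with one spare and a long lead time can easily shift its overhauls later, but can shift them earlier only gradually. We use this to make it remember a position on a ladder.

Fix positive integers $H$, $b$ and $\nu$, and put

$$R=3H+3,\qquad E=2b(6H+5),\qquad T_0=4E(\nu R+1).$$

Divide the first $4E\nu R$ periods into *rounds* of $4E$ periods. Group the rounds into $\nu$ *stretches* of $R$ rounds. For $0\le u\le6H+2$, *zone* $u$ of a round consists of its periods $2b(u+2)+1,\dots,2b(u+2)+b$. The *key period* of a stretch is the first period of zone $3H$ in its last round.

A *ladder* has rungs $0,\dots,H$. For each stretch it specifies a nonnegative *charge* for each rung, and at most one *loaded* rung. Some stretches after the first are designated as *climbing*. A *path* is a sequence of rungs $y_1,\dots,y_\nu$ with $y_k\le y_{k-1}+1$ if stretch $k$ is climbing, and $y_k\le y_{k-1}$ otherwise.

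**Lemma 3** *For every ladder and every $\Omega>0$ there is a type with $a_i=1$, $p_i=T_0$, $r_i=S_i=1$, $q_i=5E$ and $L_i=4E-3b$ that has the following properties. Certain periods, all in zones, are open. A release in any other period costs $\Omega$.*

*(i) Every plan is a convex combination of integer plans, called schedules.*

*(ii) Suppose a schedule releases only in open periods during the first $k\ge0$ stretches. Then it has one release in each of their rounds, and the last release of each stretch $l\le k$ determines a rung $y_l$. These rungs form the beginning of a path. The direct cost in stretch $l$ is the charge of $y_l$, and the key period is used exactly when $y_l$ is loaded.*

*(iii) Such a schedule can be continued after stretch $k$ along any extension of its path, using only open periods. Some convex combination of these continuations spreads each later release outside the key periods evenly over a zone.*

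The proof is in Appendix A. Taking $b$ large will make the work outside key periods negligible.

### 5.2 A peak that can move

The following profile is modeled on the logarithmic peak in Menshov's example for orthogonal series. Let $d$ be a large integer, $P=2^{d-1}$ and $H=2P$. For $k\in\mathbb Z$, put

$$U_l(k)=\max\{0,1-2^{-l}|k-P|\},\qquad U=\sum_{l=0}^{d-1}U_l,\qquad G=(PU)^2.$$

Then $G$ is integer valued, has support $\{1,\dots,H-1\}$, and has maximum $M=G(P)=(Pd)^2$.

**Lemma 4** *Let $\theta=100\alpha^3M^\alpha/d^2$. For every integer $s$,*

$$\sum_kf'(G(k))\,\big(G(k)-G(k-s)\big)\le\theta|s|.$$

*Proof* We have $\|U_l\|_2^2\le2^l$ and $\|U_l-U_l(\cdot-1)\|_2^2=2^{1-l}$. Since $U_l\ge0$, it follows that

$$\|U_l-U_l(\cdot-s)\|_2\le\sqrt2\min\{2^{l/2},|s|2^{-l/2}\}.$$

Summing two geometric series gives $\|U-U(\cdot-s)\|_2\le10\sqrt{|s|}$.

Translation preserves $\sum_kf(G(k))$, so the sum in the lemma equals $\sum_kB(G(k-s),G(k))$. As a function of $U\in[0,d]$, the quantity $G^{\alpha/2}=(PU)^\alpha$ has Lipschitz constant $\alpha M^{\alpha/2}/d$. The upper bound in Lemma 1 finishes the proof. □

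### 5.3 Power costs

*Proof of Theorem 1(b)* Constants in asymptotic notation may depend on $\alpha$. Set

$$K=\sum_kG(k),\quad h=M/2,\quad g=\lfloor6^{-1/(\alpha-1)}h\rfloor,\quad A=gf'(g),\quad J=\lfloor A/\theta\rfloor,$$

$$m=\lceil J^\alpha\rceil H^2,\qquad \Lambda=5A+J\sum_kG(k)f'(G(k)),\qquad \Omega=2H\Lambda+f'(M).$$

Then $J=\Theta(d^2)$ and $gf'(h)\ge6A$. Take $d$ large enough that $J$, $A$ and $f'(M)-f'(h)$ are all at least 1.

*Calendar.* There are $m+H$ consecutive *blocks*, each consisting of $J+1$ groups of $K$ stretches. The first group of a block is its *gate*, and the other $J$ are its *main groups*. Number the positions within a group by $\mathbb Z_K$. The total number $\zeta$ of zones does not depend on $b$. Let $b$ be the least integer with

$$\zeta\alpha K^\alpha b^{-\kappa}<1.\tag{5}$$

Then $T_0=2^{O(d)}$. The horizon may be any $T\ge T_0$.

*The campaign.* Partition $\mathbb Z_K$ into sets $Z_1,\dots,Z_{H-1}$ with $|Z_k|=G(k)$. In period 1, announce one ladder type for each $c\in\mathbb Z_K$, specified as follows.

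- The climbing stretches are the first stretches of blocks $2,3,\dots$.
- At position $z$ of a main group, rung $k$ is loaded if $z-c\in Z_k$.
- At position $z$ of a gate, rung 1 is loaded if $z-c\in\{0,\dots,g-1\}$. Otherwise no rung is loaded.
- Rung 0 is charged $3A$ in the first stretch of each block.
- The *intermediate* rungs $1,\dots,H-1$ are charged $\Lambda$ in the first and in the last stretch of each block.
- An additional $\Omega$ is charged for rungs above 1 in the very first stretch, and for rungs below $H$ in the very last stretch.

All other charges are zero.

*Route* $i$ is the path that stays on rung 0 before block $i$, spends block $i+k-1$ on rung $k$ for $1\le k\le H$, and then stays on rung $H$. If all $K$ types follow route $i$, each main key period of block $s$ carries workload $G(s-i+1)$. Each gate key period of block $i$ carries workload $g$.

*The jobs.* At the start of each block $j\le m$, announce $K$ one-off jobs of size $h$, available at once and due in period $T_0$. Job $z$ has no direct cost in the key period at position $z$ of the gate of block $j$. It also has none in the $J$ main key periods at position $z$ of block $j+P$. Elsewhere it costs $\Omega$ per unit.

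**Claim.** At announcement $j$, every optimal plan performs the new jobs in the gate of block $j$ and puts the whole campaign on route $j+1$, using only open periods.

Suppose the claim holds for all earlier announcements. Then all earlier jobs are complete, and the campaign has used only open periods and rung 0. An optimal plan does no superfluous work on one-off jobs, since deleting such work lowers the cost.

Give each future key period the price $f'(w_t)$, where $w_t$ is its workload under the claim. The *price* of a schedule, or of a unit of a job, is its future direct cost plus the prices of its future releases in key periods. We first show that every deviation from the claim raises the price by at least 1.

A unit of a new job has price $f'(h)$ in its gate period. Its other free periods lie in block $j+P$, where route $j+1$ peaks, so they have price $f'(M)$. In all remaining periods its price is at least $\Omega$.

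For a campaign type, route $j+1$ has price

$$3A+2(H-1)\Lambda+A+J\sum_kG(k)f'(G(k))=(2H-1)\Lambda-A.$$

Hence a schedule that incurs $\Omega$, or incurs at least $2H-1$ charges $\Lambda$, has a price that is higher by at least $A$.

Every other schedule follows a route. To see this, note that it must reach rung $H$. For each intermediate $k$, the block just before it first reaches rung $k+1$ is spent entirely on rung $k$. These $H-1$ blocks account for $2(H-1)$ charges $\Lambda$, so no other block starts or ends on an intermediate rung. It follows that these blocks are consecutive and are preceded only by rung 0. After them the schedule cannot leave rung $H$, because returning would require another charge.

The available routes are those with $i\ge j$. By Lemma 4, route $j+1+s$ with $s\ge1$ exceeds route $j+1$ in price by at least

$$3As-J\theta s-A\ge A.$$

Route $j$ meets the new jobs in the gate. It exceeds route $j+1$ in price by at least

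$$gf'(h)-A-3A-J\theta\ge A.$$

So every deviation raises the price by at least 1.

Now take an optimal plan, with workload $w$, and decompose its campaign types into schedules. Let $\delta$ be the total weight of deviating schedules plus the total amount of deviating job work. Replace the future of each deviating schedule by route $j+1$, spread as in Lemma 3(iii), and move the deviating job work to its gate period. This gives a plan in $\mathcal F_j$ whose workload $w'$ agrees with the claim in all key periods.

By convexity and the price comparison, the direct cost plus the labor cost of key periods falls by at least $\delta$. In the other periods, workload is added only in zones, and by at most $\delta/b$ per period. Each zone has total non-key workload at most $K$ in the new plan. Hence

$$\frac1b\sum_{t\text{ non-key in the zone}}f'(w'_t)\le\alpha K^{\alpha-1}b^{-\kappa},$$

by superadditivity of $x^{\alpha-1}$ if $\alpha\ge2$ and by concavity if $\alpha<2$. The labor cost of non-key periods therefore rises by at most $\delta\zeta\alpha K^{\alpha-1}b^{-\kappa}$. If $\delta>0$, then (5) shows that the new plan is strictly cheaper. Thus $\delta=0$, which proves the claim.

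*Comparison.* By the claim, the rolling horizon policy pays at least $mKh^\alpha$.

With hindsight, put the campaign on route 1, spread as in Lemma 3(iii), and divide each job evenly over its $J$ free main periods. The non-key periods cost less than 1 by (5). The campaign alone has direct and key period cost $O(Kh^\alpha JH^2)$. The jobs alone cost $mKJ(h/J)^\alpha$. Since $(x+y)^\alpha\le2^{\alpha-1}(x^\alpha+y^\alpha)$ and $JH^2\le mJ^{1-\alpha}$,

$$OPT=O(mKh^\alpha J^{1-\alpha}).$$

The ratio is thus at least a constant times $J^{\alpha-1}=\Theta(d^{2(\alpha-1)})$. Because $T_0=2^{O(d)}$, we can take $d$ proportional to $\log T$. □

### 5.4 The wage bill

Under a wage bill, the planner accepts much extra work in the future to obtain a tiny reduction of the current peak. The next announcement then lands on top of that work.

*Proof of the lower bound in Theorem 2* Take $H=1$, $h=4m$, $K=m(h+2)$ and $b=mK$. Use $m+1$ blocks of $K$ stretches. Put $T=(K^2+1)T_0=O(m^{10})$ and $\Omega=T+1$.

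In period 1, announce ladder types $(j,c)$ for $1\le j\le m$ and $1\le c\le K$, without climbing stretches. For type $(j,c)$:

- rung 1 is loaded in stretch $c$ of block $j$;
- rung 0 is loaded throughout block $j+1$;
- rung 0 is charged $\Omega$ before block $j$, and there are no other charges.

At the start of block $j\le m$, announce one job of size $h$ for each key period of that block, available at once and due in period $T_0$. It has no direct cost in its key period and costs $\Omega$ per unit elsewhere.

No optimal plan incurs a direct cost. Inductively, a schedule can avoid it by staying on its current rung, or on rung 1 at the outset, and a job can move to its key period. Changing a weight $\delta$ in this way saves at least $\Omega\delta$ and adds at most $T\delta$ to the wage bill.

There is no work after $T_0$, so $(T-T_0)\|w\|_\infty\le\Phi_{\rm wage}(w)\le T\|w\|_\infty$. Consequently, if $\mathcal F_j$ contains a plan without direct cost and with peak $Q\le K$, every optimal plan has peak at most $Q+1/K$.

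Let $Y_j$ be the total weight of the types $(j,\cdot)$ that ends block $j$ on rung 0, and let $Y_0=0$. This weight must be worked on in every key period of block $j+1$. We show by induction that, at the start of block $j$,

$$(j-1)(h-2)\le Y_{j-1}\le(j-1)(h+2),$$

and that no executed workload exceeds $Y_{j-1}+h$. Both statements hold for $j=1$.

At announcement $j$, put $y=(Y_{j-1}+h-1)/K\in[0,1]$. Consider the plan that moves a fraction $y$ of each type $(j,c)$ to rung 0 at once and keeps everything else on its current rung, taken as 1 when $j=1$. Spread its non-key releases over zones. Its future workloads are:

- $Q=Y_{j-1}+h+1-y$ in the key periods of block $j$;
- at most $Ky+1\le Q$ in those of block $j+1$;
- at most 1 elsewhere.

Its peak is therefore $Q\le K$, and the optimal plan has peak at most $Q+1/K$.

In the optimal plan, let $y_c$ be the weight of type $(j,c)$ on rung 0 in stretch $c$ of block $j$. That key period has workload at least $Y_{j-1}+h+1-y_c$, so $y_c\ge y-1/K$. Summing over $c$ gives $Y_j\ge Y_{j-1}+h-2$. Moreover, $Y_j$ and all executed workloads are at most

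$$Q+1/K\le Y_{j-1}+h+2\le Y_j+h.$$

This completes the induction.

The final peak is at least $m(h-2)$. With hindsight, keeping every type on rung 1 gives peak $h+1$ and no direct cost. The cost ratio is at least

$$\frac{m(h-2)}{(h+1)(1+K^{-2})}\ge m-1.\qquad\square$$

## 6 Conclusion

Solving a life cycle model exactly after every announcement does not keep costs within a constant factor of the hindsight optimum. Under power costs, the worst-case loss for rotables is of order $(\log T)^{2(\alpha-1)}$, and no convex model of the kind in Sect. 3.5 does worse. Under a wage bill with unrestricted hiring and no lay-offs, each announcement can add almost the whole optimal cost. For power costs, treating booked hours as spent removes the unbounded loss.

Our instances use lead times comparable to the MIOT and overhaul costs that vary by period. We do not know whether the rolling horizon policy has a constant ratio under power costs when lead times are short or overhaul costs are constant. Revisions of the MIOT of a known type, and integer quantities, are also outside our results.

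## Appendix A: Proof of Lemma 3

The idea is to place the rungs three zones apart, with higher rungs earlier in the round. The lead time lets a release move at most one zone earlier per round. A schedule can therefore climb only when the whole ladder moves two zones later.

*Construction.* The type has one installed rotable, due in period 1, and no replacement costs. In round $\rho$, rung $y$ occupies zone $\varphi_\rho-3y$. In the last round of a stretch, set $\varphi_\rho=3H+3y^*$ if rung $y^*$ is loaded, and $\varphi_\rho=3H+1$ if no rung is. Thus only a loaded rung occupies zone $3H$ in that round.

Keep $\varphi$ constant in the first stretch. On entering a climbing stretch, increase $\varphi$ by 2. In all other rounds, change it by $-1$, $0$ or $1$ toward its next prescribed value. The $R=3H+3$ rounds of a stretch suffice for this, and $3H\le\varphi_\rho\le6H+2$ throughout.

All periods in occupied zones are open, except that in the zone containing a key period only the key period may be open. A release in an open period of the last round of a stretch costs the charge of its rung. Releases in other open periods are free.

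*Part (i).* For $\xi\in[0,1)$, the functions $\lfloor X+\xi\rfloor$ and $\lfloor N+\xi\rfloor$ are nondecreasing and satisfy (1), because each constraint bounds a difference of two values by an integer. Their averages over $\xi$ are $X$ and $N$. This is the usual threshold rounding for difference constraints.

*Part (ii).* Let $\sigma_\rho$ and $\tau_\rho$ be the periods of the $\rho$th replacement and the $\rho$th release of a schedule. For the events that occur, (1) says that

$$\sigma_1=1,\qquad\sigma_\rho\le\tau_\rho,\qquad\sigma_{\rho+1}\ge\tau_\rho+L.$$

It also requires a replacement $\sigma_{\rho+1}\le\sigma_\rho+q$ whenever $\sigma_\rho+q\le T_0$.

All zones lie between positions $4b+1$ and $E$ of their round, and $L>E$. Hence a round has at most one release in an open period. Further, $\tau_1\le1+q-L\le4E$. If $\tau_\rho$ lies in a zone of round $\rho<\nu R$, then $\tau_\rho+2q\le T_0$, and so

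$$\tau_{\rho+1}\le\sigma_{\rho+2}-L\le\tau_\rho+2q-L\le4E(\rho+1).$$

By induction, each round of the first $k$ stretches has exactly one release.

Take any period of zone $u$ and any period of zone $u'$ in the next round. They are at least $L=4E-3b$ apart exactly when $u'\ge u-1$. For rungs $y$ and $y'$, this condition reads

$$y'\le y+(\varphi_{\rho+1}-\varphi_\rho+1)/3.$$

It means $y'\le y+1$ on entering a climbing stretch, and $y'\le y$ otherwise. So the rungs in the last rounds of the stretches form the beginning of a path. The statements on costs and key periods hold by construction.

*Part (iii).* By the end of stretch $k$, exactly $kR$ releases have been executed. If $k\ge1$, exactly $kR$ replacements have been executed too, since $\tau_{kR}+L$ lies in the next round.

In each later stretch $l$, release once per round in any open period of rung $y_l$. By the previous paragraphs, consecutive releases are at least $L$ apart. Set $\sigma_1=1$ if $k=0$, and set $\sigma_{\rho+1}=\tau_\rho+L$ for every remaining replacement.

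Each $\sigma_\rho$, whether old or new, lies in $(4E(\rho-1),4E(\rho-1)+E]$. Consecutive replacements are therefore at most $q=5E$ apart. The last one satisfies $\sigma_{\nu R+1}\le T_0<\sigma_{\nu R+1}+q$. Hence the continuation is feasible. Averaging over all choices of open periods gives the even spread. □

## Appendix B: Proof of the lower bound in Theorem 3

We use the random nested sets familiar from online load balancing (Azar et al. 1995; Caragiannis 2008). Rotables with $L_i=q_i$ supply the irrevocable choices that this argument needs.

Fix integers $n$ and $b$. Let $\pi$ be a uniformly random permutation of $\{1,\dots,n\}$, and put $C_k=\{\pi(1),\dots,\pi(k)\}$. Divide the start of the horizon into $nb+1$ blocks of $n$ periods. The last of these is the *common block*.

For $k=n,n-1,\dots,1$, announce $b$ types at the start of the next $b$ unused blocks, and give each type one of these blocks. A type whose block starts in period $a$ has the following data.

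- Its population and its stock both equal $\mu=k^{-1/\alpha}/b$, and its work content is 1.
- It enters the field in period $a$, and all its rotables are due at the end of its block.
- Its lead time and its MIOT both equal the distance $q\ge n$ from $a$ to the start of the common block.
- Its last period is $a+n-1+2q$.
- Releases in its own block at positions outside $C_k$ cost $\Omega$ per unit. There are no other direct costs.

For $a-1\le t\le a+n-1+q$, constraints (1) give

$$\mu+X(t)\le X(t+q)\le\mu+N(t)\le\mu+X(t).$$

So at least $\mu$ units are released in the type's own block, and these releases recur, position by position, in the common block.

With hindsight, the types with index $k$ use only position $\pi(k)$. Hence $OPT\le(1+b^{1-\alpha})\mathcal H_n$, where $\mathcal H_n=\sum_{k\le n}1/k$.

Fix $\varepsilon>0$ and consider a policy with expected ratio at most $\alpha^\alpha$. For $\Omega$ large enough, it must place an expected amount of at least $(1-\varepsilon)k^{-1/\alpha}$ from the types with index $k$ on positions in $C_k$. It does so before the next announcement. At that time $\pi(i)$ is conditionally uniform on $C_k$ for every $i\le k$. The expected workload at position $\pi(i)$ of the common block is therefore at least

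$$(1-\varepsilon)\sum_{k=i}^nk^{-1-1/\alpha}\ge(1-\varepsilon)\,\alpha\,\big(i^{-1/\alpha}-(n+1)^{-1/\alpha}\big).$$

By Jensen's inequality and $(1-x)^\alpha\ge1-\alpha x$, the expected cost is at least $(1-\varepsilon)^\alpha\alpha^\alpha(\mathcal H_n-\alpha^2)$. Letting $n,b\to\infty$ and $\varepsilon\to0$ excludes every constant below $\alpha^\alpha$. □
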